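# How Far Can Polynomial Terms Improve State-Dependent Local Projections?

Claude

*Autonomous unpublished manuscript*

**Abstract.** You (2026) shows that a local projection (LP) with a squared shock and linear shock–proxy interactions outperforms the usual alternatives in a quadratic autoregression. We determine what can be gained by adding higher powers of a fixed set of proxies, in pruned perturbation economies with Gaussian shocks. Our benchmark is nonparametric LP with the same proxies. At second order the gap to this benchmark closes, but it can close more slowly than any power of the degree $K$. In the quadratic autoregression with the lagged outcome as proxy, on an open parameter set containing You's calibration, the gap in squared distance is $\exp\{-(1+o(1))(\log\log K)^2/(2\log|\phi_1|^{-1})\}$, where $\phi_1$ is the autoregressive root. At order three, and at every order from five on, the gap never closes unless the proxies reveal no state dependence at all. This requires a rank condition, which holds for any number of lags of one variable of full order. In an explicit third-order example, nonparametric LP is exact, while every polynomial specification misses more than 22 percent of the state dependence in squared distance. (JEL C14, C22, C32)

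## 1 Introduction

State-dependent local projections approximate an unknown response function by a few interaction terms. You (2026) measures the quality of this approximation in quadratic autoregressions, which mimic pruned second-order solutions of DSGE models. The best implementable specification in that comparison, called *Feas*, contains the shock, its square, and its interactions with observable state proxies. Its response is linear in the proxies. The true response, averaged given the proxies, generally is not.

The obvious way to improve on *Feas* is to interact the shock with squares, cubes and higher powers of the proxies. Polynomial terms appear in the flexible LP of Jordà (2005) and in the state-dependent LP of Auer et al. (2021). A perturbation economy seems the ideal setting for them, since the economy is itself polynomial and every variable has finite moments of all orders. One might therefore expect a high enough degree to do as well as nonparametric LP. We show that this expectation fails at third order, and that at second order convergence can be extremely slow. Throughout, shocks are Gaussian and the set of proxies is fixed.

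Our first contribution is the exact logarithmic rate of improvement in You's univariate model, with the lagged outcome as proxy. Let $\Delta_K$ be the squared distance to the truth at degree $K$, in excess of that of nonparametric LP. On an open set of parameters that contains You's calibration,
$$
\log\frac1{\Delta_K}\sim\frac{(\log\log K)^2}{2\log(1/|\phi_1|)} .
$$
The basis is to blame: with $2K+1$ sines and cosines, the gap falls faster than any power of $K$.

Our second contribution is an impossibility theorem. In any economy of order $d=3$ or $d\ge5$ whose proxies satisfy a rank condition, $\Delta_K\to0$ if and only if $\Delta_0=0$. Polynomial LP is thus consistent for the response given the proxies only when that response does not depend on them. The list of orders is sharp, because consistency with state dependence is possible at orders two and four.

Our third contribution is to show that the remaining gap can be large. In a third-order example where nonparametric LP is exact, every polynomial specification retains more than 22 percent of the squared distance of the best state-independent response. In examples of high order the share approaches one.

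The closest work is You (2026), whose model and distance we use. Winkler (2026) shows that state-dependent LP projects causal effects onto the chosen interaction terms. Gonçalves et al. (2024b) and David et al. (2026) develop nonparametric and sieve estimators. We ask whether the projections onto polynomials approach the nonparametric target, and how fast.

Our tools come from the moment problem. Berg (1988) and Slud (1993) show that polynomials in normal variables of degree three or higher can be moment-indeterminate. Ernst et al. (2012) explain that polynomial expansions in indeterminate variables can have the wrong limit. Such results produce *some* function that cannot be approximated. We show that *every* nonconstant response is such a function, with several proxies and infinitely many lagged shocks. The argument builds on Krein's logarithmic integral and on M. Riesz's theorem that, in one dimension, mean-square limits of polynomials are then entire functions of small growth (Akhiezer, 1965; Pedersen, 1998).

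For two-sided exponential weights, Lubinsky (2006) and Bizeul and Klartag (2025) obtain logarithmic approximation rates over smoothness classes. We borrow the latter's use of the Meixner–Pollaczek generating function. Worst-case rates give no lower bound for the particular function that an economic model generates, and that bound is the main step in our first result. Alghamdi and Calmon (2021) study polynomial approximation of conditional means under additive Gaussian noise.

Section 2 sets up the problem. Section 3 treats the quadratic autoregression, Section 4 treats higher orders, and Section 5 concludes. Proofs are in the Appendix.

## 2 Polynomial Local Projections in Perturbation Economies

### 2.1 Setup

**Model.** Let $\varepsilon_t$ be i.i.d. $\mathcal N(0,I_n)$, with history $\mathcal F_t$. The researcher observes its first coordinate $u_t$, a scalar outcome $y_t$, and proxies $z_{t-1}\in\mathbb R^k$. Let $\mathcal W_d$ be the $L^2$ closure of the polynomials of degree at most $d$ in the shocks.

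**Assumption 1 (Economy of order $d$).** The outcome $y_t$ and each component of $z_t$ are time-invariant functions of $(\varepsilon_t,\varepsilon_{t-1},\dots)$ that belong to $\mathcal W_d$.

This covers stable pruned perturbation solutions of order $d$ with Gaussian shocks (Kim et al., 2008; Andreasen et al., 2018). The quadratic vector autoregressions of You (2026) have $d=2$.

**True Impulse Responses.** Let $He_j$ be the probabilists' Hermite polynomials. The Hermite expansion of $y_{t+h}$ gives
$$
\mathbb E[y_{t+h}\mid\mathcal F_{t-1},u_t]=\sum_{j=0}^d c_{hj}\,He_j(u_t),
$$
where $c_{hj}\in\mathcal W_{d-j}$ is $\mathcal F_{t-1}$-measurable. The conditional average response of Gonçalves et al. (2024a) is the expected effect of replacing $u_t$ by $u_t+\delta$, given $\mathcal F_{t-1}$. Since $\mathbb E\,He_j(u_t+\delta)=\delta^j$, it equals
$$
\operatorname{CAR}_h(\delta)=\sum_{j=1}^d c_{hj}\,\delta^j .
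$$
Every coefficient of the response has order at most $d-1$, one less than the order of the economy.

**Distance.** Fix a maximal horizon $H\ge0$. Following You (2026), we evaluate a reported response by
$$
D^2=\sum_{h=0}^H\mathbb E\Big[\big(\operatorname{CAR}_h(u_t)-\operatorname{IRF}_h(z_{t-1},u_t)\big)^2\Big].
$$

### 2.2 Specifications

**Nonparametric Specification.** Let $m_{hj}(z)=\mathbb E[c_{hj}\mid z_{t-1}=z]$. In population, nonparametric LP reports $\sum_j m_{hj}(z)\delta^j$. This response minimizes $D$ among all functions of $(z,\delta)$. Call its distance $D_{NP}$.

**Polynomial Specification.** Specification *Poly(K)* is
$$
y_{t+h}=\sum_{j=1}^d P_{hj}(z_{t-1})\,He_j(u_t)+\pi_h'W_{t-1}+\text{error}.
$$
Each $P_{hj}$ is a polynomial of total degree at most $K$. The controls $W_{t-1}$ are predetermined and square-integrable, and they include a constant. The reported response is $\sum_jP_{hj}(z)\delta^j$. When $d=2$, *Poly(1)* has the same population response as *Feas*.

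Write $D_K$ for the population distance of *Poly(K)*, and define the gap
$$
\Delta_K=D_K^2-D_{NP}^2 .
$$
Thus $\Delta_0$ measures the total state dependence that the proxies reveal. Let $\Pi_K$ be the $L^2$ projection onto polynomials of degree at most $K$ in $z_{t-1}$.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) The population coefficients of Poly(K) are $P_{hj}=\Pi_Km_{hj}$. Every response that is, for each $\delta$, a polynomial of degree at most $K$ in $z$ has distance at least $D_K$.*

*(ii) The gap is*
$$
\Delta_K=\sum_{h=0}^H\mathbb E\Big[\Big(\sum_{j=1}^d(m_{hj}-\Pi_Km_{hj})(z_{t-1})\,u_t^j\Big)^2\Big].
$$
*It tends to zero if and only if every $m_{hj}$ with $h\le H$ and $j\ge1$ is an $L^2$ limit of polynomials.*

*(iii) If $d\le2$, then $\Delta_K\to0$. For every $d$, the gap tends to zero if each proxy is first passed through a bounded, strictly increasing function.*

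By part (i), lower bounds on $D_K$ apply to any fitted polynomial response evaluated on an independent draw from the economy. Neither shrinkage nor a larger sample can overcome them.

## 3 Slow Convergence in the QAR Model

The QAR(1,1) model of Aruoba et al. (2017) is
$$
y_t=\phi_1y_{t-1}+\phi_2s_{t-1}^2+(1+\gamma s_{t-1})\sigma u_t,\qquad s_t=\phi_1s_{t-1}+\sigma u_t,
$$
with $\sigma>0$. By Proposition 1 of You (2026), $c_{h2}$ is constant and
$$
c_{h1}=\sigma\phi_1^h+a_hs_{t-1},\qquad a_h=\sigma\phi_1^h\Big(\gamma+2\phi_2\frac{1-\phi_1^h}{1-\phi_1}\Big).
$$
We consider the open set of parameters
$$
0<|\phi_1|<1,\qquad \gamma\ne0,\qquad 2|\phi_2-\gamma\phi_1|>|\gamma|(1+|\phi_1|). \tag{1}
$$
It contains You's calibration $(\phi_1,\phi_2,\gamma,\sigma)=(0.5,0.2,0.1,1)$.

**Theorem 1 (Exact rate at second order).** *Consider the stationary QAR(1,1) model under (1), with $z_{t-1}=y_{t-1}$. Let $L=\log(1/|\phi_1|)$.*

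*(i) As $K\to\infty$,*
$$
\Delta_K=\exp\Big\{-(1+o(1))\frac{(\log\log K)^2}{2L}\Big\}.
$$

*(ii) If the $P_{hj}$ are instead trigonometric polynomials of degree $K$ and period $4(\log K)^3$, the gap is at most $\exp\{-(1+o(1))(\log K)^2/(2L)\}$.*

Two features of the model produce this rate. First, because $\gamma\neq0$, the outcome has exponential tails on both sides. Under such tails, a polynomial of degree $K$ resolves only frequencies up to a multiple of $\log K$. Second, under (1) the outcome has a saddle point as a function of the shock history. The function $\mathbb E[s_t\mid y_t]$ is smooth, but the saddle gives it components of size about $\exp\{-(\log\omega)^2/(4L)\}$ at frequency $\omega$. Setting $\omega=\log K$ and squaring gives the rate.

**Remark 1.** Theorem 1 concerns the asymptotic rate, and it does not say that the gap is large at small $K$. At the saddle point the lagged state equals $-1/\gamma$. In You's calibration this is more than eight standard deviations from the mean, so the slow regime may begin only when the gap is already very small.

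## 4 Failure of Polynomial Local Projections at Higher Orders

### 4.1 An Impossibility Theorem

Let $x\in\mathbb R^N$ be a finite collection of scalar shocks dated $t-1$ or earlier. Given all other shocks, $z_{t-1}$ is a polynomial in $x$ of degree at most $d$. Its homogeneous part of degree $d$ has nonrandom coefficients. Call this part $Z:\mathbb R^N\to\mathbb R^k$.

**Assumption 2 (Rank condition).** For some finite collection $x$, the Jacobian of $Z$ has rank $k$ at some point.

Some condition of this kind is needed, since polynomials in Gaussian proxies are dense. For the most common choice of proxies it holds automatically.

**Proposition 2.** *Suppose Assumption 1 holds and $z_{t-1}=(v_{t-1},\dots,v_{t-k})$ for a scalar variable $v_t\in\mathcal W_d\setminus\mathcal W_{d-1}$. Then Assumption 2 holds.*

**Theorem 2 (Consistency only without state dependence).** *Suppose Assumptions 1 and 2 hold, with $d=3$ or $d\ge5$. Let $c\in\mathcal W_{d-1}$. If $\mathbb E[c\mid z_{t-1}]$ is an $L^2$ limit of polynomials in $z_{t-1}$, then it is almost surely constant. Consequently,*
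$$
\Delta_0>0\quad\Longrightarrow\quad\inf_K\Delta_K>0 .
$$

The mechanism is a mismatch of orders. The proxies reach size $r$ when the shocks have size $r^{1/d}$, so their density is at least $\exp(-Cr^{2/d})$ far out along a cone. The response has order $d-1$, so it grows only like $r^{1-1/d}$. A polynomial with sublinear growth is constant, and under tails this heavy, mean-square limits of polynomials inherit that property.

**Remark 2.** If a population interaction coefficient of *Feas* is nonzero at some horizon $h\le H$, then $m_{h1}$ is not constant and $\Delta_0>0$. Under the assumptions of Theorem 2, any state dependence that *Feas* detects therefore implies that no polynomial extension of *Feas* is consistent.

### 4.2 How Large Is the Gap?

**Proposition 3.** *Let $s_t=\phi s_{t-1}+\sqrt{1-\phi^2}\,u_t$ be stationary, with $0<|\phi|<1$.*

*(i) If $y_t=s_t^3$ and $z_{t-1}=y_{t-1}$, then $D_{NP}=0<D_0$ and, for every $K$,*
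$$
D_K^2\ \ge\ \frac{63\sqrt3}{152\pi}\,D_0^2\ >\ 0.228\,D_0^2 .
$$

*(ii) If $y_t=s_t^2$ and $z_{t-1}=s_{t-1}^d$ with $d\ge5$ odd, then $D_{NP}=0<D_0$ and, for every $K$,*
$$
D_K^2\ \ge\ \cos^2\!\Big(\frac{\pi}{2d}\Big)\Big(2\cos\frac\pi d-1\Big)^{3/2}D_0^2 .
$$
*The factor tends to one as $d\to\infty$.*

*(iii) If $y_t=(1+s_t)^4$ and $z_{t-1}=y_{t-1}$, then $\Delta_0>0$ and $\Delta_K\to0$.*

In parts (i) and (ii) the proxy reveals the state exactly, so the entire error comes from the polynomial form. Part (iii) and Theorem 1 show that Theorem 2 cannot be extended to orders four or two.

**Remark 3.** The error in part (i) is not confined to tail states. When polynomials in a scalar variable are not dense, its moment problem is indeterminate, and its orthonormal polynomials are square-summable locally uniformly on $\mathbb C$ (Akhiezer, 1965, Chapters 1–2). The fitted coefficient on $\delta^2$ therefore converges to an entire function of $z$. The true coefficient is a nonzero multiple of $z^{1/3}$, so the limit is wrong at every state outside a discrete set.

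## 5 Conclusion

Adding powers of the proxies to *Feas* closes the gap to nonparametric LP at second order, although in the QAR model under (1) it does so more slowly than any power of the degree. At third order, under the rank condition, a positive gap never closes. Both results assume Gaussian shocks and a fixed set of proxies, and Theorem 2 does not quantify the gap in a given calibrated model. They suggest two lessons for practice.

1. *Do not treat stability across degrees as evidence of correct specification.* The population responses of *Poly(K)* always converge in mean square, including when their limit is wrong.
2. *Transform the proxies before taking powers.* A bounded, strictly increasing transformation such as the logistic function loses no information and closes the population gap at every order.

## Appendix: Proofs

Throughout, $C$ denotes a finite positive constant that may change from line to line.

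### A.1 Proof of Proposition 1

(i) Since $u_t$ is independent of $\mathcal F_{t-1}$, regressors with different $j$ are orthogonal to each other and to the controls. For every polynomial $P$,
$$
\mathbb E[y_{t+h}P(z_{t-1})He_j(u_t)]=j!\,\mathbb E[c_{hj}P(z_{t-1})].
$$
Hence $P_{hj}=\Pi_Kc_{hj}=\Pi_Km_{hj}$. For each $\delta$, the reported response is therefore the projection of $\operatorname{CAR}_h(\delta)$, which proves optimality.

(ii) The formula follows from Pythagoras' theorem at each $\delta$. The second claim follows because the second-moment matrix of $(u_t,\dots,u_t^d)$ is positive definite.

(iii) Polynomials in a random vector $z$ are dense whenever $\mathbb Ee^{\alpha|z|}<\infty$ for some $\alpha>0$. Indeed, if $f(z)\in L^2$ is orthogonal to them, then $\omega\mapsto\mathbb E[f(z)e^{i\omega'z}]$ is analytic near $\mathbb R^k$ and has vanishing derivatives at zero, so $f=0$. Elements of $\mathcal W_2$ have an exponential moment, as do bounded variables. A strictly increasing transformation does not change the information in a proxy. $\square$

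### A.2 Lemma 1

**Lemma 1 (Canonical form).** *Under (1), there are constants $y^*,s^*,\lambda_j,\mu_j$ and i.i.d. standard normal variables $\xi_j$ such that*
$$
Y\equiv y_t-y^*=\sum_{j\ge1}\lambda_j(\xi_j+\mu_j)^2,\qquad S\equiv s_t-s^*=2\sum_{j\ge1}\lambda_j\mu_j(\xi_j+\mu_j).
$$
*The $\lambda_j$ take both signs and satisfy $C^{-1}e^{-Lj}\le|\lambda_j|\le Ce^{-Lj}$. Also $0<|\mu|^2\equiv\sum_j\mu_j^2<\infty$.*

*Proof.* Put $x_j=s_{t-j}$ for $j\ge0$, and $\kappa=\phi_2-\gamma\phi_1$. Substituting $\sigma u_t=s_t-\phi_1s_{t-1}$ and iterating backward gives
$$
y_t=x_0+\sum_{j\ge0}\phi_1^j(\kappa x_{j+1}^2+\gamma x_jx_{j+1})=x_0+\tfrac12x'Ax .
$$
Here $A$ is the symmetric trace-class operator on $\ell^2$ with
$$
(Ax)_0=\gamma x_1,\qquad (Ax)_j=\phi_1^{j-1}(\gamma x_{j-1}+2\kappa x_j+\gamma\phi_1x_{j+1}),\quad j\ge1 .
$$
It is indefinite, because $A_{00}=0\ne A_{01}$.

The block of $A$ with indices $j\ge1$ is $\operatorname{diag}(\phi_1^{j-1})$ times the operator $2\kappa I+E$, where $\|E\|\le|\gamma|(1+|\phi_1|)$. This operator is invertible by (1), so the $j$th singular value of the block is comparable to $e^{-Lj}$. The same holds for $A$, which differs from the block by an operator of rank two.

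Next, $x=Tu$, where $u=(u_t,u_{t-1},\dots)$ and $T$ is bounded and invertible on $\ell^2$. Hence $\Lambda=\frac12T'AT$ is indefinite, and its nonzero eigenvalues $\lambda_j$, ordered by modulus, satisfy the stated bounds. Let $v_j$ be corresponding orthonormal eigenvectors, and set $\xi_j=v_j'u$.

By (1), the polynomial $\gamma\phi_1r^2+2\kappa r+\gamma$ has opposite signs at $r=\pm1$. It therefore has a root $r$ with $0<|r|<1$. The sequence $x_j^*=-r^{j-1}/\gamma$, $j\ge0$, lies in $\ell^2$ and solves $Ax^*=-e_0$. Thus $T'e_0=-2\Lambda T^{-1}x^*$.

With $\mu_j=-v_j'T^{-1}x^*$, we obtain $s_t=2\sum_j\lambda_j\mu_j\xi_j$ and $y_t=s_t+\sum_j\lambda_j\xi_j^2$. Completing the squares gives the representation. The sequence $\mu$ is square-summable, and it is nonzero because $s_t\neq0$. $\square$

### A.3 Lemma 2

Let $\zeta$ be complex with $2\lambda_j\operatorname{Re}\zeta<1$ for all $j$. Gaussian integration gives $\mathbb Ee^{\zeta Y}=M(\zeta)$ and $\mathbb E[Se^{\zeta Y}]=M(\zeta)\nu(\zeta)$, where
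$$
M(\zeta)=\prod_j(1-2\lambda_j\zeta)^{-1/2}\exp\Big\{\frac{\mu_j^2}2\Big(\frac1{1-2\lambda_j\zeta}-1\Big)\Big\},\qquad \nu(\zeta)=\sum_j\frac{2\lambda_j\mu_j^2}{1-2\lambda_j\zeta}.
$$
Write $\chi(\omega)=M(i\omega)$ and $\ell=\chi'/\chi$.

**Lemma 2 (High frequencies).** *As $\omega\to+\infty$:*

*(a) $\log|\chi(\omega)|=-(\log\omega)^2/(4L)+O(\log\omega)$;*

*(b) $\omega\ell(\omega)=-\log\omega/(2L)+O(1)$ and $\ell'(\omega)=O(\omega^{-2}\log\omega)$;*

*(c) $\omega\,\nu(i\omega)\to i|\mu|^2$.*

*Proof.* (a) For any fixed $\alpha>0$, Lemma 1 gives
$$
\frac14\sum_j\log(1+\alpha\lambda_j^2\omega^2)=\frac12\sum_j(\log\omega-Lj)^++O(\log\omega)=\frac{(\log\omega)^2}{4L}+O(\log\omega). \tag{A.1}
$$
The exponential factors in $M(i\omega)$ contribute $O(1)$ to $\log|\chi|$.

(b) We have
$$
\omega\ell(\omega)=\sum_j\frac{i\lambda_j\omega}{1-2i\lambda_j\omega}+\sum_j\frac{i\lambda_j\omega\,\mu_j^2}{(1-2i\lambda_j\omega)^2}.
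$$
The second sum is bounded. In the first, there are $\log\omega/L+O(1)$ terms with $|\lambda_j|\omega\ge1$, each equal to $-\frac12+O(1/(|\lambda_j|\omega))$. The remaining terms are $O(|\lambda_j|\omega)$. Both sets of errors have bounded sums, since the $|\lambda_j|$ are comparable to a geometric sequence. Differentiating $\ell$ gives $|\ell'(\omega)|\le C\sum_j\min(\lambda_j^2,\omega^{-2})=O(\omega^{-2}\log\omega)$.

(c) The ratio $2\lambda_j\omega/(1-2i\lambda_j\omega)$ has modulus at most one and tends to $i$. Apply dominated convergence. $\square$

### A.4 Lemma 3

**Lemma 3 (Smoothness).** *The variable $Y$ has a smooth density $p$ with $C^{-1}e^{-C|y|}\le p(y)\le Ce^{-|y|/C}$. The function $m(y)=\mathbb E[S\mid Y=y]$ satisfies, for all $r\ge0$ and all $y$,*
$$
|m^{(r)}(y)|\le r!\,e^{Lr^2}\{C(1+|y|)^C\}^{r+1}.
$$

*Proof.* Let $\theta$ be real with $\epsilon\equiv\inf_j(1-2\lambda_j\theta)>0$. Such $\theta$ form a bounded interval, because the $\lambda_j$ take both signs. The formulas for $M$ and $\nu$ give
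$$
|M(\theta+i\omega)|\le M(\theta)\prod_j(1+\alpha\lambda_j^2\omega^2)^{-1/4},\qquad|\nu(\theta+i\omega)|\le C/\epsilon,
$$
with $\alpha>0$ independent of $\theta$.

Now invert the transforms along $\operatorname{Re}\zeta=\theta$ and differentiate $r$ times. By (A.1) and the substitution $|\omega|=e^v$, the relevant integral is bounded using
$$
\int_0^\infty e^{(r+C)v-v^2/(4L)}\,dv\le Ce^{L(r+C)^2}.
$$
This yields
$$
|p^{(r)}(y)|+|(mp)^{(r)}(y)|\le C^{r+1}e^{Lr^2}\epsilon^{-1}e^{-\theta y}M(\theta). \tag{A.2}
$$
Taking $r=0$ and a small fixed $\theta$ of either sign gives the upper bound on $p$.

We next compare (A.2) with $p(y)$. The sum of one positive and one negative term of $Y$ has a density bounded below on compact sets. By convolution, so does $Y$. For bounded $y$ we can therefore take $\theta=0$.

For large positive $y$, let $\lambda$ be the largest eigenvalue. Rotate its eigenspace so that only one of its coordinates has a possibly nonzero mean, $\mu_*\ge0$. Then $Y=\lambda X^2+Y'$, where $X\sim\mathcal N(\mu_*,1)$ is independent of $Y'$. Put $\rho=\sqrt{y/\lambda}$. Restricting $Y'$ to a fixed bounded interval of positive probability gives
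$$
p(y)\ge C^{-1}\rho^{-1}\exp(-\rho^2/2+\mu_*\rho).
$$
Take $\theta=(1-\epsilon)/(2\lambda)$ with $\epsilon=\mu_*/\rho+1/\rho^2$. Then
$$
e^{-\theta y}=e^{-\rho^2/2+\mu_*\rho/2+1/2},\qquad M(\theta)\le C\epsilon^{-C}e^{\mu_*^2/(2\epsilon)}\le C\rho^Ce^{\mu_*\rho/2}.
$$
So $\epsilon^{-1}e^{-\theta y}M(\theta)\le C(1+|y|)^Cp(y)$. For large negative $y$, argue in the same way with the most negative eigenvalue. These estimates also give the lower bound on $p$.

With $J=C(1+|y|)^C$, we now have $|p^{(l)}|\le J^le^{Ll^2}p$ for $l\ge1$ and $|(mp)^{(r)}|\le J^{r+1}e^{Lr^2}p$ for $r\ge0$. Leibniz's rule gives
$$
m^{(r)}=\frac{(mp)^{(r)}}p-\sum_{l=1}^r\binom rl\frac{p^{(l)}}p\,m^{(r-l)}.
$$
Induction on $r$ yields $|m^{(r)}|\le r!(3J)^{r+1}e^{Lr^2}$, because $l^2+(r-l)^2\le r^2$ and $\frac13+e^{1/3}-1<1$. $\square$

### A.5 Lemma 4

**Lemma 4 (Frequency content of polynomials).** *Let $w_a(y)=\frac a2\operatorname{sech}(\pi ay/2)$ with $a>0$. The $L^2(w_a)$ distance from $e^{i\tau y}$ to the polynomials of degree at most $K$ is $|\tanh(\tau/a)|^{K+1}$. Every such polynomial $P$ satisfies*
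$$
\Big|\int P(y)w_a(y)e^{-i\tau y}dy\Big|\le\|P\|_{L^2(w_a)}\min\{1,\,2\sqrt{K+1}\,e^{-|\tau|/a}\}.
$$

*Proof.* By scaling, take $a=1$. The orthonormal polynomials $Q_n$ of the probability density $w_1$ satisfy
$$
\sum_{n\ge0}Q_n(y)v^n=(1+v^2)^{-1/2}e^{y\arctan v},\qquad|v|<1
$$
(Bizeul and Klartag, 2025, Lemma 6). Setting $v=i\tanh\tau$ gives the orthogonal expansion
$$
e^{i\tau y}=\operatorname{sech}\tau\sum_{n\ge0}(i\tanh\tau)^nQ_n(y).
$$
The terms with $n>K$ have total squared norm $\tanh^{2K+2}\tau$. The others have total squared norm at most $\min\{1,(K+1)\operatorname{sech}^2\tau\}$. The Cauchy–Schwarz inequality completes the proof. $\square$

### A.6 Proof of Theorem 1

Let $\|\cdot\|$ be the norm of $L^2(p)$. Let $P_K$ be the best polynomial approximation to $m$ of degree at most $K$, and put $e_K=\|m-P_K\|$. By Proposition 1 and stationarity, $\Delta_K=e_K^2\sum_{h\le H}a_h^2$, and $a_0=\sigma\gamma\ne0$. With $B=\log K$, part (i) is therefore equivalent to
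$$
\log(1/e_K)\sim(\log B)^2/(4L).
$$

**Step 1: Upper bound.** Fix a Gevrey cutoff $\psi$ with values in $[0,1]$, equal to one on $[-1,1]$, supported in $[-2,2]$, and satisfying $|\psi^{(l)}|\le C^{l+1}(l!)^2$. For $N\ge1$, let $\tilde m(y)=m(y)\psi(y/N)$. Lemma 3 and Leibniz's rule give, for $r\ge1$,
$$
\|m-\tilde m\|\le Ce^{-N/C},\qquad \sup|\tilde m|\le CN^C,\qquad \int|\tilde m^{(r)}|\,dy\le e^{Lr^2}(CrN)^{Cr}. \tag{A.3}
$$
Write $\tilde m(y)=\int f(\tau)e^{i\tau y}d\tau$, and choose $a$ small enough that $p\le Cw_a$. By Lemma 4,
$$
e_K\le Ce^{-N/C}+C\int|f(\tau)|\,|\tanh(\tau/a)|^{K+1}d\tau .
$$
Take $N=(\log B)^3$ and $r=\lfloor\log B/(2L)\rfloor$. Since $\tanh(B/4)\le1-K^{-1/2}$, the range $|\tau|\le aB/4$ contributes at most $CBN^Ce^{-\sqrt K}$. On the remaining range, use $|f(\tau)|\le|\tau|^{-r}\int|\tilde m^{(r)}|$. Its contribution is at most
$$
e^{Lr^2}(CrN)^{Cr}B^{1-r}=\exp\Big\{-\frac{(\log B)^2}{4L}+O(\log B\,\log\log B)\Big\}.
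$$
Hence $e_K\le\exp\{-(1+o(1))(\log B)^2/(4L)\}$.

**Step 2: Fourier bounds on the best approximations.** Choose $a'$ large enough that $w\equiv w_{a'}\le Cp$. For a polynomial $P$ of degree at most $K$, where $K\ge2$, write $P(y)w(y)=\int f_P(\tau)e^{i\tau y}d\tau$. By Lemma 4, there is a constant $C_0$ such that
$$
\int(1+\tau^2)|f_P|\le CB^3\|P\|,\qquad\int_{|\tau|>C_0B}(1+\tau^2)|f_P|\le\frac{C\|P\|}K. \tag{A.4}
$$
Let $K_n=2^{2^n}$. For $K_n\le K\le K_{n+1}$, Step 1 gives $\|P_K-P_{K_n}\|\le e_{K_n}\le Ce^{-n^2/C}$. Telescoping and using the first bound in (A.4),
$$
\sup_K\int(1+\tau^2)|f_{P_K}|\le C\sum_{n\ge0}8^ne^{-n^2/C}<\infty. \tag{A.5}
$$

**Step 3: Lower bound.** We test the approximation error against $w(Y)e^{i\omega Y}$ at $\omega=B^\beta$, for a fixed $\beta>1$. Let $F_K=P_Kw$, which is real-valued. By Fubini's theorem,
$$
\mathbb E[F_K(Y)e^{i\omega Y}]=\int f_{P_K}(\tau)\chi(\omega+\tau)\,d\tau,
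$$
$$
\mathbb E[Sw(Y)e^{i\omega Y}]=\int f_1(\tau)\chi(\omega+\tau)\nu(i\omega+i\tau)\,d\tau .
$$
By (A.4), the range $|\tau|>C_0B$ contributes $O(1/K)$ to each integral. This is $o(|\chi(\omega)|/\omega)$ by Lemma 2(a).

On $|\tau|\le C_0B$ we have $|\tau|\log\omega/\omega\to0$ uniformly. Lemma 2(b) and (c) then give, uniformly on this range,
$$
\frac{\chi(\omega+\tau)}{\chi(\omega)}=1+\tau\ell(\omega)+O\Big(\frac{\tau^2(\log\omega)^2}{\omega^2}\Big),\qquad\omega\,\nu(i\omega+i\tau)\to i|\mu|^2 .
$$
Also $\int f_{P_K}=F_K(0)$, $\int\tau f_{P_K}=-iF_K'(0)$ and $\int f_1=w(0)$. Using (A.4) and (A.5),
$$
\frac\omega{\chi(\omega)}\mathbb E[F_K(Y)e^{i\omega Y}]=\omega F_K(0)-iF_K'(0)\,\omega\ell(\omega)+o(1),
$$
$$
\frac\omega{\chi(\omega)}\mathbb E[Sw(Y)e^{i\omega Y}]=i|\mu|^2w(0)+o(1).
$$
The two expectations differ by $\mathbb E[(m-P_K)(Y)w(Y)e^{i\omega Y}]$, which has modulus at most $w(0)e_K$. Taking imaginary parts removes the term $\omega F_K(0)$. By Lemma 2(b),
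$$
\Big|F_K'(0)\Big(\frac{\beta\log B}{2L}+O(1)\Big)-|\mu|^2w(0)\Big|\le\frac{w(0)\,\omega\,e_K}{|\chi(\omega)|}+o(1). \tag{A.6}
$$

Suppose that, for some $\eta>0$, we have $e_K\le\exp\{-(1+\eta)(\log B)^2/(4L)\}$ along a subsequence. For every $\beta\in(1,\sqrt{1+\eta})$, Lemma 2(a) shows that the right side of (A.6) tends to zero along it. Hence
$$
F_K'(0)\log B\to\frac{2L|\mu|^2w(0)}\beta .
$$
The left side does not depend on $\beta$. The right side does, because $|\mu|>0$. This contradiction proves part (i).

**Step 4: Trigonometric terms.** Take $N=(\log K)^3$ and $r=\lfloor\log K/(2L)\rfloor$. Extend $\tilde m$ periodically from $[-2N,2N]$. The extension equals $m$ on $[-N,N]$ and is bounded by $CN^C$, so it is within $Ce^{-N/C}$ of $m$ in $L^2(p)$. By (A.3), truncating its Fourier series at degree $K$ causes a uniform error of at most
$$
e^{Lr^2}(CrN)^{Cr}K^{1-r}=\exp\{-(1+o(1))(\log K)^2/(4L)\}.
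$$
The projection formulas in Proposition 1 hold for any basis, and this basis contains the constants. Squaring gives part (ii). $\square$

### A.7 Proof of Proposition 2

Consider the degree-$d$ terms with nonzero coefficients in the Hermite expansion of $v_t$. Let $\varepsilon_{l,t-j_0}$ be a most recent shock occurring in any of them, and choose a term that contains it. Let $x$ collect the shocks in the shifts of that term by $1,\dots,k$ periods.

The derivative $\partial Z_i/\partial\varepsilon_{l,t-j_0-i'}$ vanishes for $i>i'$ and is a nonzero polynomial for $i=i'$. This $k\times k$ submatrix of the Jacobian is triangular, so its determinant is a nonzero polynomial. $\square$

### A.8 Lemma 5

**Lemma 5 (Heavy tails on a cone).** *Under Assumptions 1 and 2, $z_{t-1}$ has a density $p$. There are a version of $p$ and an open ball $U\subset\mathbb R^k$ with $0\notin\overline U$ such that*
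$$
p(rv)\ge\exp(-C|r|^{2/d})
$$
*for all $v\in U$ and $r\ge C$. If $d$ is odd, the bound also holds for $r\le-C$.*

*Proof.* Reorder the coordinates of $x$ so that the first $k\times k$ minor of the Jacobian of $Z$ is a nonzero polynomial. Condition on all shocks outside $x$. Then $z_{t-1}=Z(x)+R(x)$, where $R$ has degree at most $d-1$. The first minor for $Z+R$ has the same top-degree part as that for $Z$, so it is nonzero almost everywhere. Hence $z_{t-1}$ has a density.

Choose a point $x^0$ with $Z(x^0)\ne0$ at which $\Psi(x)=(Z(x),x_{k+1},\dots,x_N)$ has a nonsingular Jacobian. On an event of probability at least $\frac12$, the coefficients of $R$ are bounded by a constant. Uniformly on that event,
$$
\Psi_\rho(x)\equiv\big(Z(x)+\rho^{-d}R(\rho x),\,x_{k+1},\dots,x_N\big)\to\Psi(x)
$$
in $C^1$ near $x^0$ as $|\rho|\to\infty$.

The inverse function theorem is stable under small $C^1$ perturbations. So there are a ball $\mathcal B$ around $x^0$ and a nonempty open set $U\times V$, with $U$ a ball and $0\notin\overline U$, that have the following property. For large $|\rho|$, $\Psi_\rho$ maps $\mathcal B$ diffeomorphically onto a set containing $U\times V$, with uniformly bounded Jacobian.

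The first $k$ coordinates of $\Psi_\rho(x/\rho)$ equal $z_{t-1}/\rho^d$. The density of $x/\rho$ is at least $e^{-C\rho^2}$ on $\mathcal B$. Changing variables, and integrating over $V$ and over the other shocks, gives $p\ge e^{-C\rho^2}$ almost everywhere on $\rho^dU$.

The sets $\rho^dU$ with $\rho$ rational and large in modulus cover the region in the statement. If $rv\in\rho^dU$ with $v\in U$, then $|r|$ is comparable to $|\rho|^d$. Modifying $p$ on a null set completes the proof. $\square$

### A.9 Lemma 6

**Lemma 6 (A logarithmic mean inequality).** *Let $\vartheta$ be uniform on $(0,2\pi)$, and let $X=(\cos\vartheta)^{-b}$ with $b\in\{1,2\}$. Then $|X|\ge1$, and $\mathbb E|X|^{2/d}<\infty$ if $d>2b$. For $R\ge1$, every polynomial $Q$, and every integrable function $G\ge0$ on $\mathbb R$,*
$$
\log|Q(0)|\le\mathbb E\log|Q(RX)|,\qquad\mathbb E\log^+G(RX)\le C\Big(\int G\Big)^{1/3}.
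$$

*Proof.* The moment is finite because $2b/d<1$. For the first inequality with $b=1$, it suffices to treat a linear factor $Q(r)=r-\alpha$ with $\alpha$ complex. With $\zeta=e^{i\vartheta}$,
$$
|RX-\alpha|=\frac{|\alpha\zeta^2-2R\zeta+\alpha|}{|\zeta^2+1|}.
$$
By Jensen's formula, the mean logarithm of the numerator is at least $\log|\alpha|$, and that of the denominator is zero. For $b=2$, apply the case $b=1$ to $Q(r^2)$, with $\sqrt R$ in place of $R$.

The density $f_X$ is $1/(\pi|x|\sqrt{x^2-1})$ on $|x|>1$ when $b=1$, and $1/(\pi x\sqrt{x-1})$ on $x>1$ when $b=2$. Both lie in $L^{3/2}$. Since $\log^+G\le3G^{1/3}$, Hölder's inequality bounds the second expectation by $3(R^{-1}\int G)^{1/3}\|f_X\|_{3/2}$. $\square$

### A.10 Proof of Theorem 2

Write $m(z)=\mathbb E[c\mid z_{t-1}=z]$, and take $p$ and $U$ from Lemma 5. Take $X$ from Lemma 6, with $b=1$ if $d=3$ and $b=2$ if $d\ge5$. In both cases $d>2b$, and the bound of Lemma 5 holds for each sign that $X$ takes.

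**Step 1: An integrable envelope.** Gaussian hypercontractivity gives $\|c\|_q\le Cq^{(d-1)/2}$ for all $q\ge2$ (Janson, 1997, Chapter 5). Conditional expectation preserves this bound. Expanding the exponential shows that $\int\exp(\alpha|m|^{2/(d-1)})\,p<\infty$ for some $\alpha>0$.

Choose polynomials $P_n$ with $\sum_n\|P_n-m\|_{L^2(p)}<\infty$. Then $P^*=\sup_n|P_n|$ lies in $L^2(p)$. Moreover, $P_n\to m$ pointwise on a set $E\subset\{p>0\}$ that differs from $\{p>0\}$ by a Lebesgue null set. The function
$$
G=p\cdot\big\{(P^*)^2+\exp(\alpha|m|^{2/(d-1)})\big\}
$$
is Lebesgue integrable on $\mathbb R^k$.

Call a pair $(z,v)\in E\times U$ *good* if $r\mapsto G(z+rv)$ is integrable, and $z+rv\in E$ for almost every $r$ with $p(z+rv)>0$. By Fubini's theorem, for each $v$ the pair is good for almost every $z\in E$. Hence for almost every $z\in E$, it is good for almost every $v\in U$.

**Step 2: The function $m$ is constant along good lines.** Fix a good pair and $r_0\ne0$ with $z+r_0v\in E$. Write $m(r)$ for $m(z+rv)$, and likewise for the other functions. Constants may now depend on $(z,v,r_0)$.

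Since $z+rv=r(v+z/r)$ and $U$ is open, Lemma 5 gives $p(r)\ge\exp(-C|r|^{2/d})$ on the support of $RX$ for all large $R$. On that support, the definition of $G$ implies
$$
\log^+P^*(r)\le C|r|^{2/d}+\log^+G(r), \tag{A.7}
$$
and also $\alpha|m(r)|^{2/(d-1)}\le C|r|^{2/d}+\log^+G(r)$. The latter gives
$$
|m(r)|+|m(r_0)|\le C|r|^{1-1/d}\big(1+\log^+G(r)\big)^{(d-1)/2}. \tag{A.8}
$$

Apply Lemma 6 to the polynomial $Q(r)=(P_n(r)-P_n(r_0))/(r-r_0)$. For large $R\ge2|r_0|$,
$$
\log\frac{|P_n(r_0)-P_n(0)|}{|r_0|}\le\mathbb E\log\frac{2\big(|P_n(RX)|+|P_n(r_0)|\big)}{|RX|}.
$$
By (A.7) and Lemma 6, the integrands are bounded above by one integrable function. They converge almost surely, because the pair is good. The reverse Fatou lemma and (A.8) give
$$
\log\frac{|m(r_0)-m(0)|}{|r_0|}\le C-\frac{\log R}d+\frac{d-1}2\,\mathbb E\log^+G(RX).
$$
The last expectation is bounded in $R$ by Lemma 6. Letting $R\to\infty$ gives $m(r_0)=m(0)$.

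**Step 3: The function $m$ is constant.** By Steps 1 and 2, almost every $z\in E$ has the property that, for each $r_0>0$, $m=m(z)$ almost everywhere on $E\cap(z+r_0U)$. Take two such points $z$ and $z'$. For large $r_0$, the set
$$
(z+r_0U)\cap(z'+r_0U)\cap r_0U
$$
is open and nonempty, and $p>0$ on it. Hence $m(z)=m(z')$, which proves the first claim.

Finally, if $\Delta_0>0$, then some $m_{hj}$ with $h\le H$ and $j\ge1$ is not constant. Since $c_{hj}\in\mathcal W_{d-1}$, this function is not an $L^2$ limit of polynomials. By Proposition 1(ii), the nonincreasing sequence $\Delta_K$ has a positive limit. $\square$

### A.11 Proof of Proposition 3

Write $s=s_{t-1}\sim\mathcal N(0,1)$ and $\psi_h=\sqrt{1-\phi^2}\,\phi^h$. If $g$ is orthogonal to all polynomials in $z_{t-1}$, the squared distance from any $f$ to those polynomials is at least $(\mathbb Efg)^2/\mathbb Eg^2$. We construct such functions $g$ by rotating the Gaussian density, in the manner of Berg (1988). For $x\ge0$ and $\operatorname{Re}\zeta>0$,
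$$
\mathbb E\big[|s|^xe^{(1-\zeta)s^2/2}\big]=\zeta^{-(x+1)/2}\,\mathbb E|s|^x. \tag{A.9}
$$
In parts (i) and (ii), $z_{t-1}$ determines $s$, so $D_{NP}=0$.

(i) The response is
$$
\operatorname{CAR}_h(\delta)=3\psi_h\{1+\phi^{2h+2}(s^2-1)\}\delta+3\psi_h^2\phi^{h+1}s\,\delta^2+\psi_h^3\delta^3 .
$$
Since $\mathbb Eu_t^3=0$, $D_K^2$ is a combination of $\|s^2-\Pi_Ks^2\|^2$ and $\|s-\Pi_Ks\|^2$ with positive weights that do not depend on $K$. At $K=0$ these two quantities equal $2$ and $1$.

Let $\zeta=\frac43e^{i\pi/3}$ and $g=e^{i\pi/6}e^{(1-\zeta)s^2/2}$. By (A.9),
$$
\mathbb E[|s|^xg]=(3/4)^{(x+1)/2}e^{-i\pi x/6}\,\mathbb E|s|^x .
$$
This is real for $x=0,6,12,\dots$ and purely imaginary for $x=3,9,15,\dots$. Together with parity, this shows that $g_0=\operatorname{Im}g$ and $g_1=\operatorname{sgn}(s)\operatorname{Re}g$ are orthogonal to every power of $s^3$. The same formula gives
$$
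(\mathbb E\,s^2g_0)^2=\frac{81}{256},\qquad(\mathbb E\,sg_1)^2=\frac{27}{32\pi}.
$$
Next, $\mathbb E|g|^2=\sqrt3$. Since $2\zeta-1=(2+i\sqrt3)^2/3$,
$$
\operatorname{Re}\mathbb Eg^2=\operatorname{Re}\big[e^{i\pi/3}(2\zeta-1)^{-1/2}\big]=\frac{5\sqrt3}{14}.
$$
Thus $\mathbb Eg_0^2=9\sqrt3/28$ and $\mathbb Eg_1^2=19\sqrt3/28$. It follows that
$$
\tfrac12\|s^2-\Pi_Ks^2\|^2\ge\frac{21\sqrt3}{128}>0.28,\qquad\|s-\Pi_Ks\|^2\ge\frac{63\sqrt3}{152\pi}>0.228 .
$$
The second bound is the smaller one, which proves the claim.

(ii) Here $\operatorname{CAR}_h(\delta)=2\psi_h\phi^{h+1}s\,\delta+\psi_h^2\delta^2$, so $D_K^2/D_0^2=\|s-\Pi_Ks\|^2$. Let $\zeta=e^{i\pi/d}$ and $g=\operatorname{Re}[\zeta se^{(1-\zeta)s^2/2}]$.

For odd $x$, (A.9) gives $\mathbb E[s^xg]=\cos(\pi x/(2d))\,\mathbb Es^{x+1}$. For even $x$, the expectation vanishes by parity. So $g$ is orthogonal to all powers of $s^d$, and $\mathbb E[sg]=\cos(\pi/(2d))$. The claim follows from
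$$
\mathbb Eg^2\le\mathbb E\big[s^2e^{(1-\cos(\pi/d))s^2}\big]=\big(2\cos(\pi/d)-1\big)^{-3/2}.
$$

(iii) We have $c_{03}=4\psi_0^3(1+\phi s)$ and $\operatorname{Cov}(s,z_{t-1})=16$, so $\Delta_0>0$.

Let $V=\pm(1+s)^2$ with an independent symmetric sign, so that $z_{t-1}=V^2$. The variable $V$ has an exponential moment. By the argument in A.1, every square-integrable $f(V^2)$ is a limit of polynomials in $V$. By symmetry, the even parts of these polynomials converge to the same limit, and they are polynomials in $z_{t-1}$. Hence $\Delta_K\to0$ by Proposition 1(ii). $\square$
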